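# Online learning with rate guarantees: Sharp bounds for memory-based real-time model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a real-time model predictive controller learns from its own stored optimizer iterates. Schwenkel, Gharbi, Trimpe and Ebenbauer proved, without a rate, that warm starts interpolated from such data become exact at recurrent states in the interior of the data hull. For convex costs, $n$ states and a linearly convergent optimizer, we show that the errors along any bounded trajectory are summable to the power $(n+1)/2$. One iteration per sample suffices, and a small extension of the warm start removes the interior condition. No warm start built from the stored data achieves a smaller exponent uniformly over this class. For smooth nonlinear problems, storing one gradient per sample reduces the number of steps with error above $\epsilon$ to the optimal order $\epsilon^{-n/2}$.

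## 1. Introduction

A real-time model predictive control (MPC) scheme stops its optimizer after a few iterations, so its performance depends on the warm start. Schwenkel et al. [1] proposed to store all computed input sequences and to build a *spatial* warm start from their convex hull. Their main result [1, Theorem 6] states that, in linear MPC, the cost of this warm start converges to the optimal cost at each recurrent state that eventually lies in the interior of the hull of the stored states.

That theorem does not bound the loss incurred while learning or the memory needed, and it excludes the boundary of the hull. Quantitative bounds face two obstacles. The stored solutions are inexact, and the disturbance decides where and in which order they are collected.

**Contributions** Let $g_k$ be the error of the learned value function at the state for which step $k$ optimizes. It bounds the suboptimality of both the warm start and the applied input. For convex costs and a linearly convergent optimizer we prove

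$$\sum_{k=1}^\infty g_k^{(n+1)/2}\le C$$

with an explicit constant (Theorem 5). Hence at most $C\epsilon^{-(n+1)/2}$ steps ever have error above $\epsilon$. The bound holds for the unchanged rule of [1] on compact subsets of the interior of the hull, and along the whole trajectory for an extended rule. It yields a finite-memory guarantee and better exponents near low-dimensional limit sets.

The exponent is optimal among all deterministic rules that use only the stored data (Theorem 9). It is also the exact worst-case exponent for $g_k$ in every linear problem of the type treated in [1] with an invertible system matrix (Theorem 13). For smooth nonlinear MPC we obtain the optimal exponent $n/2$, and a stationarity guarantee for purely local optimizers (Theorem 11).

**Related work** The closest quantitative results concern memories filled offline with solved problems. Covering conditions for MPC policies built from such memories are given in [4]; see also [5]. For smooth strongly convex problems and nearest-neighbor warm starts, [6] places the required memory between the orders $\epsilon^{-n/2}$ and $\epsilon^{-n}$. When sample points can be chosen, $n/2$ is the classical exponent for approximating convex functions [8] and for approximation by paraboloids [9]. Convex interpolation of stored costs also underlies learning MPC for repeated tasks [7]. We know of no earlier rate for the scheme of [1], and of no earlier proof of the online exponent $(n+1)/2$.

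Several tools are borrowed. Lipschitz-regularized inner approximations are used in dual dynamic programming [10], where the standard packing argument gives the exponent $n$ [11]. Envelopes of paraboloids come from max-plus methods [9]. Locating a point by position plus slope is the idea behind Dudley's construction [8]. Integrated gaps serve as potentials in convex body chasing [12] and for cutting-plane models [13]. The new step is Lemma 4, which integrates the square root of a smoothed gap and shows that it decreases along an entire tube.

**Outline** Section 2 fixes the setting. Sections 3 and 4 treat convex and nonlinear problems, each with a matching lower bound. Section 5 applies the results to the barrier-based controller of [1], and Section 6 concludes. The lemmas are proved in Appendix A.

**Notation** The norm $\|\cdot\|$ is Euclidean, $\mathbb B_r$ is the closed ball of radius $r$ about the origin, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$, with $\omega_0=1$. We put $c_d=96\cdot5^d$. The Moreau envelope of a convex function $h:\mathbb R^d\to\mathbb R$ is

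$$\hat h(z)=\min_x\ h(x)+\tfrac12\|x-z\|^2 .$$

## 2. Problem setting: Learning rates in real-time MPC

### 2.1. Real-time MPC framework

We use the framework of [1, 2]. The plant is

$$x(k+1)=f(x(k),u(k))+w(k),\tag{1}$$

with state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^m$ and disturbance $w(k)$. For $U=(u_0,\dots,u_{N-1})$ and continuous positive definite $l$ and $F$, let

$$J_N(U,x)=\sum_{j=0}^{N-1}l(x_j,u_j)+F(x_N),\qquad J_N^*(x)=\min_UJ_N(U,x),\tag{2}$$

where $x_0=x$ and $x_{j+1}=f(x_j,u_j)$. Write $\Pi_0U=u_0$. The cost, the temporal warm start $\Psi_{\rm tw}$ and the optimizer update $\Psi_{\rm o}$ satisfy

$$\underline\alpha(\|(U,x)\|)\le J_N(U,x)\le\overline\alpha(\|(U,x)\|),\tag{3a}$$

$$J_N(\Psi_{\rm tw}(U,x),f(x,\Pi_0U))\le J_N(U,x)-l(x,\Pi_0U),\tag{3b}$$

$$J_N(\Psi_{\rm o}(U,x),x)\le J_N(U,x)-\gamma(U,x).\tag{3c}$$

Here $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, and $\gamma\ge0$ is continuous and vanishes exactly where $J_N(U,x)=J_N^*(x)$.

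At time $k$ the controller applies $u(k)=\Pi_0U(k)$ and predicts $\xi_k=f(x(k),u(k))$. It compares $\Psi_{\rm tw}(U(k),x(k))$ with a spatial warm start $\Psi_{\rm sw}(\xi_k,\mathcal D(k))$, if the latter is defined. Call the one with lower cost at $\xi_k$ the selected warm start $U_k^0$. Then $i_{\rm T}(k)\ge1$ iterations of $\Psi_{\rm o}(\cdot,\xi_k)$ turn $U_k^0$ into $U(k+1)$, and the memory becomes

$$\mathcal D(k+1)=\mathcal D(k)\cup\{(U(k+1),\ \xi_k,\ J_N(U(k+1),\xi_k))\}.\tag{4}$$

The set $\mathcal D(0)$ consists of finitely many triples $(U,x,J_N(U,x))$ and may be empty. The set of stored states is $\mathcal D_{\rm x}(k)$, and $\Omega$ is the set of limit points of $(\xi_k)$.

For $w=0$, conditions (3) make the origin globally asymptotically stable for every spatial warm start [1, Corollary 2]. This covers all rules below. As in [1], learning is studied along bounded trajectories.

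**Assumption 1.** A compact convex set $\mathcal U$ and a ball $\mathcal X=\mathbb B_r$ are given such that $\mathcal U\times\mathcal X$ contains all pairs $(U(k+1),\xi_k)$ and all pairs $(U,x)$ in $\mathcal D(0)$.

Explicit rates also require a rate for the optimizer. Where stated, we assume that for some $\theta\in(0,1]$

$$J_N(\Psi_{\rm o}(U,x),x)-J_N^*(x)\le(1-\theta)\big(J_N(U,x)-J_N^*(x)\big).\tag{5}$$

Section 5 proves both Assumption 1 and (5) for the linear controller of [1] with gradient steps and bounded disturbances.

### 2.2. Problem formulation and main idea

Each rule we analyze comes with a learned value function $h_k$, computed from $\mathcal D(k)$, such that

$$J_N(\Psi_{\rm sw}(x,\mathcal D(k)),x)\le h_k(x),\qquad h_{k+1}\le h_k,\qquad h_{k+1}(\xi_k)\le J_N(U(k+1),\xi_k).\tag{6}$$

We measure the errors of this function, of the spatial warm start and of the applied sequence by

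$$
\begin{aligned}
g_k&=h_k(\xi_k)-J_N^*(\xi_k),\\
s_k&=J_N(\Psi_{\rm sw}(\xi_k,\mathcal D(k)),\xi_k)-J_N^*(\xi_k),\\
e_k&=J_N(U(k+1),\xi_k)-J_N^*(\xi_k).
\end{aligned}
$$

Then $0\le e_k\le s_k\le g_k$. The improvement $\delta_k=g_k-e_k$ can be computed without knowing $J_N^*$. It satisfies

$$h_k(\xi_k)-h_{k+1}(\xi_k)\ge\delta_k,\qquad\text{and }\ \delta_k\ge\theta g_k\ \text{ under (5).}\tag{7}$$

A disturbance can postpone the first visit to a region for arbitrarily long. We therefore bound sums of errors over the whole run. By (7), a large error forces a proportional decrease of $h_k$ at one point. The idea is that, after passing to Moreau envelopes, this decrease spreads over a set of known volume.

## 3. Learning rates in real-time linear MPC

In this section $J_N$ is convex in $(U,x)$, as it is for linear $f$ and convex $l$ and $F$. Then $J_N^*$ is convex too. No differentiability is needed.

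### 3.1. A spatial warm start based on an extended convex hull

The rule of [1] at a point $\bar x\in\operatorname{conv}\mathcal D_{\rm x}(k)$ is

$$h_k(\bar x)=\min\{J:\ (U,\bar x,J)\in\operatorname{conv}\mathcal D(k)\}.\tag{H}$$

Fix $L>0$ such that $J_N^*$ and all $J_N(U,\cdot)$ with $U\in\mathcal U$ are $L$-Lipschitz on $\mathcal X$. Such an $L$ exists by convexity. The extended rule, defined for every $\bar x$ and every $k\geq1$, is the convex program

$$h_k(\bar x)=\min\{J+L\|x-\bar x\|:\ (U,x,J)\in\operatorname{conv}\mathcal D(k)\}.\tag{E}$$

In both cases $\Psi_{\rm sw}(\bar x,\mathcal D(k))$ is the $U$-component of a minimizer.

**Lemma 2.** *For (H), $h_k$ is convex on $\operatorname{conv}\mathcal D_{\rm x}(k)$ and satisfies (6) wherever it is defined. For (E), under Assumption 1, $h_k$ is convex and $L$-Lipschitz and satisfies (6) on $\mathcal X$.*

We need three elementary properties of Moreau envelopes.

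**Lemma 3.** *Let $h,h':\mathbb R^d\to\mathbb R$ be convex and let $\xi,p,p'\in\mathbb R^d$.*

*(i) $\hat h(\xi+p)\le h(\xi)+\frac12\|p\|^2$.*

*(ii) If $h(x)\ge c+p^\top(x-\xi)$ for all $x$, then $\hat h(\xi+p')\ge c+\frac12\|p'\|^2-\frac12\|p'-p\|^2$.*

*(iii) If $h\ge h'$, then $\sqrt{2(\hat h-\hat h')}$ is $1$-Lipschitz.*

The next lemma is the core of the analysis.

**Lemma 4.** *Let $h_1\ge h_2\ge\dots\ge V$ be convex $L$-Lipschitz functions on a compact convex set $\mathcal C\subseteq\mathbb B_r\subset\mathbb R^d$. Let $\xi_k\in\mathcal C$ and $\Gamma\ge Lr$, and suppose that*

$$g_k:=h_k(\xi_k)-V(\xi_k)\le\Gamma,\qquad0\le\delta_k\le h_k(\xi_k)-h_{k+1}(\xi_k).$$

*Then*

$$\sum_{k:\,\delta_k>0}\frac{\delta_k^{(d+3)/2}}{g_k}\le c_d\,\Gamma^{(d+1)/2}.$$

With these lemmas, proved in Appendix A, we obtain the main result.

**Theorem 5.** *Consider (1)–(4) with convex $J_N$ under Assumption 1, and let $\Gamma=J_N(U(0),x(0))+2Lr$.*

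*(i) With rule (E) and under (5),*

$$\sum_{k\ge1}g_k^{(n+1)/2}\le c_n\,\theta^{-(n+3)/2}\,\Gamma^{(n+1)/2}.\tag{8}$$

*In particular, for all $\epsilon>0$ and $T\ge1$,*

$$\#\{k\geq1:g_k>\epsilon\}\le c_n\theta^{-\frac{n+3}2}\Big(\frac\Gamma\epsilon\Big)^{\frac{n+1}2},\qquad\sum_{k=1}^Tg_k\le\frac{480\,\Gamma}{\theta^{2}}\,T^{\frac{n-1}{n+1}}.\tag{9}$$

*(ii) With rule (E), even without (5), we have $g_k\to0$ and*

$$\lim_{k\to\infty}\ \sup_{x\in\Omega}\ \big[J_N(\Psi_{\rm sw}(x,\mathcal D(k)),x)-J_N^*(x)\big]=0 .$$

*(iii) Use rule (H) and assume (5). Let $\mathcal K$ be compact and convex with $\mathcal K+\mathbb B_{r_0}\subseteq\operatorname{conv}\mathcal D_{\rm x}(k_0)$ for some $r_0>0$, and let $\bar J$ be the largest cost in $\mathcal D(k_0)$. Then (8) holds for the sum over all $k\ge k_0$ with $\xi_k\in\mathcal K$, with $\Gamma$ replaced by $\bar Jr/r_0$.*

*Proof.* Step 1) The rate: By (3b) and (3c), the cost stored at time $0$ is at most $J_N(U(0),x(0))$. Hence $0\le J_N^*\le h_k\le h_1\le\Gamma$ on $\mathcal X$. By Lemma 2 and (7), Lemma 4 applies with $V=J_N^*$ and $\mathcal C=\mathcal X$. Inserting $\delta_k\ge\theta g_k$ gives (8), and with it the first bound in (9). The second follows from Hölder's inequality, since $c_n^{2/(n+1)}\le480$ and $(n+3)/(n+1)\le2$.

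Step 2) Convergence without (5): Fix $\epsilon>0$. By (3a), the set

$$\{(U,x):\ x\in\mathcal X,\ \epsilon/2\le J_N(U,x)-J_N^*(x)\le\Gamma\}$$

is compact. So $\gamma\ge\eta$ on it for some $\eta\in(0,\epsilon/2]$. Suppose $g_k>\epsilon$. Either $(U_k^0,\xi_k)$ lies in this set, or $U_k^0$ has suboptimality below $\epsilon/2$. In both cases $\delta_k\ge\eta$. By Lemma 4 there are at most $c_n(\Gamma/\eta)^{(n+3)/2}$ such steps, so $g_k\to0$.

If $\xi_{k_i}\to x$, then

$$0\le h_{k_i}(x)-J_N^*(x)\le g_{k_i}+2L\|x-\xi_{k_i}\|\to0.$$

Thus the continuous functions $h_k-J_N^*$ decrease to zero on the compact set $\Omega$. By Dini's theorem they do so uniformly, and (6) gives (ii).

Step 3) The original rule: For $k\ge k_0$, the convex functions $h_k$ and $J_N^*$ take values in $[0,\bar J]$ on $\mathcal K+\mathbb B_{r_0}$. They are therefore $(\bar J/r_0)$-Lipschitz on $\mathcal K$. Also $r_0\le r$, so $\bar J\le\bar Jr/r_0$. Apply Lemma 4 on $\mathcal K$. At steps with $\xi_k\notin\mathcal K$, replace $\xi_k$ by any point of $\mathcal K$ and $\delta_k$ by $0$. ∎

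**Remark 6.** Some extension of (H) is needed for (i) and (ii). If $\mathcal D(0)=\emptyset$ and the $\xi_k$ are distinct points of a circle, none lies in the hull of its predecessors. Then (H) never supplies a warm start.

### 3.2. Memory and low-dimensional limit sets

The application example in [1] discards data that improve the learned function too little. This practice has a guarantee over the infinite horizon.

**Corollary 7.** *In Theorem 5(i), store the triple of step $k\ge1$ only if $\delta_k>\tau$, where $\tau>0$. Then at most $c_n\theta^{-1}(\Gamma/\tau)^{(n+1)/2}$ of these triples are ever stored. At every other step $k\geq1$, we have $g_k\le\tau/\theta$.*

*Proof.* The inequality $\delta_k\ge\theta g_k$ still holds, which gives the second claim. Apply Lemma 4 with $\delta_k$ replaced by $0$ at discarded steps. Each stored step contributes at least $\theta\tau^{(n+1)/2}$ to the sum. ∎

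It is remarked in [1, Section 3.2] that the amount of data needed scales with the dimension of $\Omega$. The following is a precise version.

**Corollary 8.** *In Theorem 5(i), let $\phi$ map the unit ball of $\mathbb R^d$ into $\mathcal X$, with a derivative that is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Let $\Delta_k$ be the distance from $\xi_k$ to the image of $\phi$. Then, for all $T$,*

$$\sum_{k=1}^Tg_k^{(d+1)/2}\le C+\sum_{k=1}^T(4L\Delta_k/\theta)^{(d+1)/2},$$

*where $C=\frac32c_d(2/\theta)^{(d+3)/2}\max\{\Gamma,2L\Lambda\}^{(d+1)/2}$.*

*Proof.* For $\lambda\in[0,1]$ we have

$$\|\phi(\lambda t+(1-\lambda)t')-\lambda\phi(t)-(1-\lambda)\phi(t')\|\le\tfrac\Lambda2\lambda(1-\lambda)\|t-t'\|^2 .$$

So if $h$ is convex and $L$-Lipschitz on $\mathcal X$, then $h(\phi(t))+\frac{L\Lambda}2\|t\|^2$ is convex and $2L\Lambda$-Lipschitz. Transform all $h_k$ and $J_N^*$ in this way, and choose $t_k$ with $\|\phi(t_k)-\xi_k\|=\Delta_k$.

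If $g_k>4L\Delta_k/\theta$, the decrease at $t_k$ is at least $\theta g_k-2L\Delta_k\ge\theta g_k/2$. The gap at $t_k$ is at most $g_k+2L\Delta_k\le3g_k/2$. Lemma 4 in dimension $d$ bounds the contribution of these steps by $C$. The last sum covers the remaining steps. ∎

For example, if the predicted states approach a smooth closed curve with summable distances, then the total suboptimality $\sum_ke_k$ is finite in every state dimension.

### 3.3. Example: A slowly advancing front

The exponent $(n+1)/2$ exceeds the offline exponent $n/2$ because the state can move slowly into an unexplored region. Fix $q\in\mathbb N_+$ and $T=q^{n+1}$. Let $y_1,\dots,y_T$ be the points

$$(2,\dots,2)+\Big(\frac{i_1}q,\dots,\frac{i_{n-1}}q,\frac j{q^2}\Big),\qquad1\le i_1,\dots,i_{n-1}\le q,\quad1\le j\le q^2,$$

sorted by nondecreasing last coordinate, and let $y_0=0$. Thus $2\le\|y_k\|\le3\sqrt n$ for $k\geq1$.

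Put $\psi(y)=\|y\|^2-y^{(n)}$, where $y^{(n)}$ is the last coordinate. Then $\psi\ge-1/4$ everywhere, and $\psi(y)\ge2$ if $\|y\|\ge2$. An earlier grid point lies either in a lower layer, or in the same layer at distance at least $1/q$. Hence

$$\psi(y_j-y_k)\ge q^{-2}\qquad(0\le j<k).\tag{10}$$

Moreover, every convex combination $\bar x=\sum_i\lambda_ix_i$ satisfies

$$\sum_i\lambda_i\|x_i-y\|^2+\|\bar x-y\|\ge\sum_i\lambda_i\psi(x_i-y).\tag{11}$$

Call a spatial warm start *data-based* if it is a deterministic function of the query and the ordered list of stored triples. It may depend on the plant, on $q$ and on $\theta$, but has no other access to the cost.

**Theorem 9.** *Let $n,q\in\mathbb N_+$, $T=q^{n+1}$ and $\theta\in(0,1]$. There is a linear plant such that, for every data-based rule, some convex problem and disturbance satisfying (3), (5) and Assumption 1 give*

$$s_k\ge q^{-2},\qquad e_k=(1-\theta)q^{-2}\qquad(k=1,\dots,T)$$

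*with $i_{\rm T}\equiv1$. The quantities $r$, $L$, $\Gamma$ and $\sup_k\|w(k)\|$ are bounded in terms of $n$ alone.*

Consequently, no data-based rule admits a smaller exponent in (8) or (9), even with $g_k$ replaced by $s_k$ or, when $\theta<1$, by $e_k$.

*Proof.* Step 1) The problems: Let $N=1$ and $f(x,u)=x/2$. The input consists of a scalar $u^0$ and blocks $u^1,\dots,u^T\in\mathbb R^{T+1}$. Let $v_*$ be the unit vector of the scalar coordinate. Given labels $\sigma_1,\dots,\sigma_T\in\{1,\dots,T+1\}$, let $v_j$ be the unit vector at position $\sigma_j$ of block $j$, and let $v_0=0$. With $L_0=6\sqrt n+1$, define $F(x)=2L_0\|x\|$ and

$$l(x,u)=\min_\lambda\ \sum_j\lambda_j\|y_j\|^2+L_0\Big\|x-\sum_j\lambda_jy_j\Big\|+2\Big\|u-\sum_j\lambda_jv_j\Big\|_1,$$

where $\lambda$ ranges over probability vectors on $\{0,\dots,T\}$.

The function $l$ is convex, positive definite and coercive. So $J_1(u,x)=l(x,u)+L_0\|x\|$ satisfies (3a), and it is $2L_0$-Lipschitz in $x$. Since $l(x,0)\le L_0\|x\|$, we have

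$$J_1(0,x/2)\le L_0\|x\|=J_1(u,x)-l(x,u).$$

Thus $\Psi_{\rm tw}=0$ satisfies (3b).

Step 2) Suboptimality at $y_k$: Put $E_k(u)=l(y_k,u)-\|y_k\|^2$. Expanding $\|y_j\|^2$ about $y_k$ and using $2\|y_k\|\le L_0-1$ gives

$$E_k(u)\ge\min_\lambda\ \sum_j\lambda_j\|y_j-y_k\|^2+\Big\|y_k-\sum_j\lambda_jy_j\Big\|+2\Big\|u-\sum_j\lambda_jv_j\Big\|_1.\tag{12}$$

In particular $E_k(u)\ge2|u^0|$. Taking $\lambda_k=1$ in the definition of $l$ then shows $E_k(v_k+tv_*)=2|t|$. Hence $E_k(u)=J_1(u,y_k)-J_1^*(y_k)$.

Say that $u$ *guesses* label $b$ in block $j$ if $|u^j_b|>\frac12\|u^j\|_1$. It guesses at most one label per block. If it does not guess $\sigma_j$, then block $j$ contributes at least $\lambda_j+\|u^j\|_1-2|u^j_{\sigma_j}|\ge\lambda_j$ to the $1$-norm in (12). So if $u$ guesses none of $\sigma_k,\dots,\sigma_T$, then (10) and (11) give

$$E_k(u)\ge\min_\lambda\ \sum_j\lambda_j\psi(y_j-y_k)+2\sum_{j\ge k}\lambda_j\ \ge\ q^{-2}.\tag{13}$$

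Step 3) Optimizer and disturbance: If $x=y_k$ with $k\geq1$ and $E_k(u)\ge q^{-2}$, let

$$\Psi_{\rm o}(u,x)=\tilde v_k:=v_k+\tfrac12(1-\theta)q^{-2}v_*.$$

Otherwise let $\Psi_{\rm o}$ return a minimizer. Then (5) holds, and so does (3c) with $\gamma=\theta(J_1-J_1^*)$.

Start at the origin with empty memory. Set $w(k-1)=2y_k-y_{k-1}$ for $1\le k\le T$ and $w=0$ afterwards. Then $\xi_k=y_k$ for $k\le T$, and we may take $r=3\sqrt n$, $L=2L_0$ and $\Gamma=2Lr$. The inputs are bounded because $J_1(U(k+1),\xi_k)\le J_1(0,\xi_k)$.

Step 4) The labels: Let $\zeta_0=(0,0,0)$ and

$$\zeta_k=\big(\tilde v_k,\ y_k,\ \|y_k\|^2+L_0\|y_k\|+(1-\theta)q^{-2}\big).$$

This triple depends on the labels only through $\sigma_k$. Recursively, let $\bar u_k$ be the output of the rule for the query $y_k$ and the list $\zeta_0,\dots,\zeta_{k-1}$. Then choose a label $\sigma_k$ that none of $\bar u_1,\dots,\bar u_k$ guesses in block $k$. This is possible since $k\le T$.

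Neither $\bar u_k$ nor the temporal warm start guesses any of $\sigma_k,\dots,\sigma_T$. By (13) and induction, the closed loop uses the spatial warm start $\bar u_k$ and stores $\zeta_k$ at step $k$. This proves the claim. ∎

## 4. Learning rates in real-time nonlinear MPC

We now drop convexity. The nonlinear rule of [1] bounds the cost by Lipschitz cones. For smooth problems, paraboloids give the optimal rate.

### 4.1. A spatial warm start based on smoothness

**Assumption 10.** There are $L,M>0$ such that, for all $U\in\mathcal U$ and $x,\bar x\in\mathcal X$, we have $\|\nabla_xJ_N(U,x)\|\le L$ and

$$J_N(U,\bar x)\le J_N(U,x)+\nabla_xJ_N(U,x)^\top(\bar x-x)+\tfrac M2\|\bar x-x\|^2 .$$

This holds whenever $f$, $l$ and $F$ are twice continuously differentiable. The optimal control law may be discontinuous. We store the gradient with each triple and set

$$h_k(\bar x)=\min_{(U,x,J)\in\mathcal D(k)}\ J+\nabla_xJ_N(U,x)^\top(\bar x-x)+\tfrac M2\|\bar x-x\|^2.\tag{P}$$

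The warm start is the input of a minimizing triple. Property (6) on $\mathcal X$ is immediate.

**Theorem 11.** *Use rule (P) under Assumptions 1 and 10. In place of (3c), assume only that $\Psi_{\rm o}$ does not increase the cost. Let $\Gamma'=J_N(U(0),x(0))+2Lr+2Mr^2$.*

*(i) Under (5),*

$$\#\{k\geq1:g_k>\epsilon\}\le41\cdot4^n\,\theta^{-(n+2)/2}(\Gamma'/\epsilon)^{n/2}.$$

*(ii) If instead $J_N(\Psi_{\rm o}(U,x),x)\le J_N(U,x)-c\|\nabla_UJ_N(U,x)\|^2$ holds at the selected warm starts for some $c>0$, then*

$$\sum_{k\ge1}\|\nabla_UJ_N(U_k^0,\xi_k)\|^{n+2}\le6\cdot4^n(\Gamma'/c)^{(n+2)/2}.$$

Part (ii) covers gradient descent on costs with nonglobal local minima. Condition (3c), and hence [1, Theorem 10], excludes this case.

*Proof.* Step 1) Reduction to convex functions: The function $\varphi_k=\frac M2\|\cdot\|^2-h_k$ is a maximum of affine functions with slopes of norm at most $L+Mr$. It increases with $k$ and is at most $\frac M2\|\cdot\|^2-J_N^*$ on $\mathcal X$. Its limit $\varphi_\infty$ is therefore finite and convex on $\mathbb R^n$. Also $g_k\le h_1(\xi_k)\le\Gamma'$.

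Divide lengths by $r$ and values by $\Gamma'$. Then all slopes and all $\xi_k$ have norm at most $1$, and $\delta_k\le g_k\le1$. By Lemma 3(iii), the functions

$$a_k=\sqrt{2(\hat\varphi_\infty-\hat\varphi_k)},\qquad b_k=\sqrt{2(\hat\varphi_{k+1}-\hat\varphi_k)}$$

are $1$-Lipschitz. They satisfy $a_k^2=a_{k+1}^2+b_k^2$.

Step 2) Decrease of a truncated potential: Let $\ell$ be the affine function added at step $k$, let $p$ be its slope, and put $z=\xi_k+p$. We have

$$\varphi_{k+1}\ge\ell,\qquad\varphi_k(\xi_k)=\ell(\xi_k)-\delta_k,\qquad\varphi_\infty(\xi_k)\le\ell(\xi_k)+e_k.$$

Lemma 3(i) and (ii) give $b_k(z)^2\ge2\delta_k$ and $a_{k+1}(z)^2\le2e_k$. On the ball of radius $\sqrt{\delta_k/2}$ about $z$, it follows that

$$b_k^2\ge\delta_k/2,\qquad a_{k+1}^2\le\big(\sqrt{2e_k}+\sqrt{\delta_k/2}\big)^2\le\tfrac52g_k .$$

If $g_k\le\epsilon$, the function $\min\{a_k^2,3\epsilon\}$ thus drops by at least $\delta_k/2$ on this ball at step $k$. It never increases anywhere, and all these balls lie in $\mathbb B_{2+1/\sqrt2}$. Integration gives

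$$\sum_{k:\,g_k\le\epsilon}(\delta_k/2)^{(n+2)/2}\le3\epsilon\,(2+1/\sqrt2)^n.$$

In the original units, this implies

$$\sum_{k:\,g_k\le\epsilon}\delta_k^{(n+2)/2}\le6\cdot4^n\,\epsilon\,\Gamma'^{\,n/2}.\tag{14}$$

Step 3) Conclusion: Under (5), inequality (14) allows at most $12\cdot4^n\theta^{-(n+2)/2}(\Gamma'/\epsilon)^{n/2}$ steps with $g_k\in(\epsilon,2\epsilon]$. Summing over $\epsilon,2\epsilon,4\epsilon,\dots$ proves (i), because $12/(1-2^{-1/2})<41$. For (ii), use $\delta_k\ge c\|\nabla_UJ_N(U_k^0,\xi_k)\|^2$ in (14) with $\epsilon=\Gamma'$. ∎

### 4.2. Example: Independent bumps

The standard bump construction shows that the exponent $n/2$ is optimal. For $\epsilon\le1$, take at least $(4\epsilon)^{-n/2}$ points $y_j\in[2,3]^n$ at mutual distance at least $2\sqrt\epsilon$. Let $b:\mathbb R^n\to[0,1]$ be smooth and supported in the open unit ball, with $b(0)=1$. For signs $\sigma_j$, put

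$$\pi(x)=\sqrt\epsilon\sum_j\sigma_j\,b\big((x-y_j)/\sqrt\epsilon\big).$$

Take $N=m=1$, $f=x/2$, $l=\|x\|^2+(u-\pi(x))^2$, $F=3\|x\|^2$, $\Psi_{\rm tw}=0$ and an exact optimizer. Since $|\pi(x)|\le\|x\|$, conditions (3) hold. Assumption 10 holds with $\mathcal U=[-\sqrt\epsilon,\sqrt\epsilon]$ and constants independent of $\epsilon$.

Steer $\xi_k=y_k$ as in Section 3.3. The earlier data, including their gradients, depend only on the earlier signs. Choosing $\sigma_k$ opposite in sign to the proposed warm start gives $s_k\ge\epsilon$ at every one of these points.

## 5. Application: Linear anytime MPC

The linear controller of [1, 2] has $f(x,u)=Ax+Bu$ and

$$l(x,u)=\|x\|_Q^2+\|u\|_R^2+\hat B(x,u),\qquad F(x)=\|x\|_P^2,$$

with $Q,R,P\succ0$. The weighted relaxed barrier $\hat B$ is convex, nonnegative and zero at the origin, and it has a continuous bounded Hessian. With $\mu=2\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$, we therefore have

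$$\mu I\preceq\nabla^2J_N\preceq\beta I$$

for some $\beta$. The terminal weight and temporal warm start of [2] satisfy (3a) and (3b) by [2, Lemma 1].

Let $\Psi_{\rm o}$ be a gradient step with backtracking from step size $1$, with reduction factor $\kappa\in(0,1)$ and Armijo constant $c_{\rm A}\in(0,1)$. Write $U^*(x)$ for the minimizer of $J_N(\cdot,x)$. The next lemma verifies our hypotheses; robust stability of such schemes was studied earlier in [3].

**Lemma 12.** *Condition (5) holds with $\theta=2\mu c_{\rm A}\min\{1,2\kappa(1-c_{\rm A})/\beta\}$. For each initial condition and each $\bar w>0$, the pairs $(U(k+1),\xi_k)$ are bounded uniformly over all spatial warm starts and all disturbances with $\sup_k\|w(k)\|\le\bar w$.*

Thus $\mathcal U$, $\mathcal X$, $L$ and $M$ can be fixed in advance. So can a ball $\mathcal K$ of positive radius about the origin that contains all $\xi_k$. Let $\mathcal N(\epsilon)$ be the supremum of $\#\{k\geq1:g_k>\epsilon\}$ over these disturbances.

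**Theorem 13.** *Use rule (E), or rule (H) with $\mathcal K\subset\operatorname{int}\operatorname{conv}\mathcal D_{\rm x}(0)$.*

*(i) We have $\mathcal N(\epsilon)=O(\epsilon^{-(n+1)/2})$, and $\sum_k\|u(k+1)-\Pi_0U^*(\xi_k)\|^{n+1}$ is bounded uniformly in the disturbance.*

*(ii) If $A$ is invertible and $(U(0),x(0))=(0,0)$, then $\mathcal N(\epsilon)=\Theta(\epsilon^{-(n+1)/2})$ as $\epsilon\to0$, for every $\bar w>0$.*

*With rule (P) instead, $\mathcal N(\epsilon)=O(\epsilon^{-n/2})$.*

*Proof.* Step 1) Upper bounds: Combine Lemma 12 with Theorems 5 and 11, and use $\frac\mu2\|U(k+1)-U^*(\xi_k)\|^2\le e_k$.

Step 2) Realizing the front: Take the points $y_k$ of Section 3.3 and a small $\eta>0$, independent of $q$. Since $u(k)$ is computed before $w(k-1)$ acts, the disturbance

$$w(k-1)=A^{-1}\big(\eta y_k-Bu(k)\big)-\eta y_{k-1},\qquad1\le k\le q^{n+1},$$

is well defined and gives $\xi_k=\eta y_k$. Set $w=0$ afterwards.

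The triple stored at time $0$ is $(0,0,0)$, so $h_1(\eta y_k)=O(\eta)$. As long as the earlier disturbances are bounded by $\bar w$, (6) gives

$$\tfrac\mu2\|U(k+1)\|^2\le J_N(U(k+1),\xi_k)\le h_1(\eta y_k).$$

Hence $w(k)=O(\sqrt\eta)$, uniformly in $k$ and $q$. For small $\eta$, induction shows that $\|w(k)\|\le\bar w$ for all $k$.

Step 3) The gap: The function $J_N^*$ is $\mu$-strongly convex and satisfies $0\le J_N^*\le\frac\beta2\|\cdot\|^2$. Reduce $\eta$ so that its subgradients on $\mathbb B_{3\eta\sqrt n}$ have norm at most $L/2$, and so that all nonzero states in $\mathcal D(0)$ have norm at least $\eta(3\sqrt n+2)$. By (10), and since $\psi\ge2$ at distance at least $2$, every $x_i\in\mathcal D_{\rm x}(k)$ then satisfies $\psi(x_i/\eta-y_k)\ge q^{-2}$.

Let $\lambda$ be the optimal weights in (E) or (H), and put $\bar x=\sum_i\lambda_ix_i$. For (H), $\bar x=\xi_k$. The stored costs are at least $J_N^*(x_i)$, so strong convexity and (11) yield

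$$g_k\ge\frac\mu2\sum_i\lambda_i\|x_i-\xi_k\|^2+\frac L2\|\bar x-\xi_k\|\ge\tfrac12\min\{\mu\eta^2,L\eta\}\,q^{-2}.$$

This holds for $q^{n+1}$ steps. Choosing $q$ of order $\epsilon^{-1/2}$ proves (ii). ∎

## 6. Conclusion and outlook

The convergence theorem of [1] has a sharp quantitative form. With one linearly convergent iteration per sample, the number of steps with error above $\epsilon$ is at most of order $\epsilon^{-(n+1)/2}$ for convex problems and $\epsilon^{-n/2}$ for smooth ones. Neither bound needs an interior condition or any statistical assumption on the disturbance.

The lower bounds have a definite scope. Theorem 9 uses nonsmooth costs and an input dimension that grows as $\epsilon\to0$. It shows optimality among bounds that, like (8), do not depend on that dimension. Theorem 13(ii) applies to a fixed problem, but concerns the learned value function; the applied inputs may converge faster. The best exponent for a fixed input dimension and the best dependence on $\theta$ remain open. Our bounds also do not account for the time needed to evaluate the spatial warm start.

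## References

[1] L. Schwenkel, M. Gharbi, S. Trimpe, C. Ebenbauer. Online learning with stability guarantees: A memory-based real-time model predictive controller. arXiv:1812.09582.

[2] C. Feller, C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica* 80, 2017. Numbering as in arXiv:1603.04605.

[3] C. Feller, C. Ebenbauer. Robust stability properties of MPC iteration schemes based on relaxed barrier functions. *IEEE Conference on Decision and Control*, 2016.

[4] A. Castellano, S. Pan, E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588.

[5] S. Pan, A. Castellano, E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity. arXiv:2609.22828.

[6] S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769. See also arXiv:2612.17997.

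[7] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, C. N. Jones. On the optimality and convergence properties of the iterative learning model predictive controller. arXiv:2010.15153.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[9] S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. arXiv:1109.5241.

[10] R. Baucke, A. Downward, G. Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. *Optimization Online*, 2017.

[11] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming* 191, 2022.

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

[13] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

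[14] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 1965.

## A. Proofs

*Proof of Lemma 2.* By Jensen's inequality, $J_N(U,x)\le J$ for every $(U,x,J)\in\operatorname{conv}\mathcal D(k)$. This is the first part of (6) for (H). For (E), we have $(U,x)\in\mathcal U\times\mathcal X$, and hence $J_N(U,\bar x)\le J+L\|x-\bar x\|$ for $\bar x\in\mathcal X$.

The other parts of (6) hold because the feasible set grows and contains the new triple. Partial minimization of a convex function over a convex set preserves convexity. In (E), $h_k$ is a minimum of $L$-Lipschitz functions. ∎

*Proof of Lemma 3.* For (i), take $x=\xi$ in the definition of $\hat h$. For (ii), minimize $c+p^\top y+\frac12\|y-p'\|^2$ over $y$.

For (iii), recall that the Moreau envelope of a finite convex function is convex and differentiable, with a $1$-Lipschitz gradient [14]. So $E=\hat h-\hat h'$ satisfies

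$$0\le E(z+y)\le E(z)+\nabla E(z)^\top y+\tfrac12\|y\|^2\tag{15}$$

for all $z$ and $y$. Taking $y=-\nabla E(z)$ gives $\|\nabla E(z)\|\le\sqrt{2E(z)}$. Inserting this in (15) gives $2E(z+y)\le(\sqrt{2E(z)}+\|y\|)^2$. ∎

*Proof of Lemma 4.* Step 1) Normalization: Extend each function $h$, including $V$, to $\mathbb R^d$ by $\min_{y\in\mathcal C}h(y)+L\|\cdot-y\|$. This preserves the values on $\mathcal C$, convexity, the Lipschitz constant and the ordering. Divide lengths by $r$ and values by $\Gamma$. Now all functions are $1$-Lipschitz, $\|\xi_k\|\le1$ and $\delta_k\le g_k\le1$. It suffices to bound the sum by $c_d$.

By Lemma 3(iii), the functions

$$a_k=\sqrt{2(\hat h_k-\hat V)},\qquad b_k=\sqrt{2(\hat h_k-\hat h_{k+1})}$$

are $1$-Lipschitz, and $a_k^2-a_{k+1}^2=b_k^2$. Our potential is the integral of $a_k$ over $\mathbb B_{5/2}$.

For $v\in\partial V(\xi_1)$, Lemma 3(i) and (ii) give $a_1(\xi_1+v)\le\sqrt{2g_1}\le\sqrt2$. Since $\|\xi_1+v\|\le2$, we get $a_1\le6$ on $\mathbb B_{5/2}$. The potential is thus nonnegative, nonincreasing, and initially at most $6\,\omega_d(5/2)^d$.

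Step 2) Estimates on a segment: Fix $k$ with $\delta_k>0$, and write $\xi,g,\delta$ for $\xi_k,g_k,\delta_k$. Choose $p\in\partial h_k(\xi)$ and $v\in\partial V(\xi)$, and put

$$\vartheta=\delta/g\in(0,1],\qquad\nu=\|p-v\|,\qquad p_t=(1-t)p+tv,\qquad z_t=\xi+p_t .$$

The two supporting affine functions, with slopes $p$ and $v$, both lie below $h_k$. So does each convex combination of them:

$$h_k(x)\ge h_k(\xi)-tg+p_t^\top(x-\xi),\qquad t\in[0,1].$$

Lemma 3(i) and (ii) now give

$$
\begin{aligned}
h_k(\xi)-tg\ \le\ \hat h_k(z_t)-\tfrac12\|p_t\|^2&\le h_k(\xi),\\
\hat h_{k+1}(z_t)-\tfrac12\|p_t\|^2&\le h_k(\xi)-\delta,\\
\hat V(z_t)-\tfrac12\|p_t\|^2&\ge V(\xi)-\tfrac12\nu^2 .
\end{aligned}
$$

For $0\le t\le\vartheta/2$, it follows that

$$b_k(z_t)^2\ge2(\delta-tg)\ge\delta,\qquad a_k(z_t)^2\le2g+\nu^2 .$$

These points $z_t$ form a segment of length $\vartheta\nu/2$ in $\mathbb B_2$.

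Step 3) Estimates on a tube: Let $\mathcal T$ be the set of points within distance $\rho=\sqrt\delta/2$ of this segment. Then $\mathcal T\subseteq\mathbb B_{5/2}$. On $\mathcal T$, the Lipschitz bounds give $b_k\ge\rho$ and $a_k\le\sqrt{2g}+\nu+\sqrt g/2\le2\sqrt g+\nu$. Therefore

$$a_k-a_{k+1}=\frac{b_k^2}{a_k+a_{k+1}}\ge\frac{\rho^2}{2(2\sqrt g+\nu)}\qquad\text{on }\mathcal T.$$

The tube consists of a cylinder and two half-balls. Since $\omega_d\le2\omega_{d-1}$ and $\rho\ge\vartheta\sqrt g/2$,

$$\operatorname{vol}\mathcal T=\omega_d\rho^d+\omega_{d-1}\rho^{d-1}\frac{\vartheta\nu}2\ge\omega_d\,\rho^{d-1}\,\frac\vartheta4\,(2\sqrt g+\nu).$$

The factor $2\sqrt g+\nu$ cancels in the product of the last two bounds. Hence step $k$ lowers the potential by at least

$$\frac{\omega_d\,\vartheta\,\rho^{d+1}}8=\frac{\omega_d}{2^{d+4}}\cdot\frac{\delta^{(d+3)/2}}g .$$

Summing over $k$ bounds the series by $2^{d+4}\cdot6\,(5/2)^d=c_d$. ∎

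*Proof of Lemma 12.* Every step size up to $2(1-c_{\rm A})/\beta$ passes the Armijo test. The accepted step size is thus at least $t_0=\min\{1,2\kappa(1-c_{\rm A})/\beta\}$. The cost drops by at least $c_{\rm A}t_0\|\nabla_UJ_N\|^2\ge2\mu c_{\rm A}t_0(J_N-J_N^*)$, which proves (5).

Put $W_k=J_N(U(k),x(k))$, $W_k^+=J_N(U(k+1),\xi_k)$ and $l_k=l(x(k),u(k))$. With $c=\beta\|[A\ B]\|^2/\mu$, we have $J_N^*(\xi_k)\le\frac\beta2\|\xi_k\|^2\le c\,l_k$. For any spatial warm start, (3b) and (5) give

$$W_k^+\le W_k-l_k,\qquad W_k^+\le(1-\theta)W_k+\theta c\,l_k .$$

Adding $\theta c$ times the first inequality to the second yields $W_k^+\le\chi^2W_k$, where $\chi^2=1-\theta/(1+\theta c)<1$.

The function $J_N/\beta$ satisfies (15), so $\sqrt{J_N}$ is $\sqrt{\beta/2}$-Lipschitz. Since $x(k+1)=\xi_k+w(k)$,

$$\sqrt{W_{k+1}}\le\chi\sqrt{W_k}+\sqrt{\beta/2}\,\bar w .$$

Thus $\sqrt{W_k}\le\sqrt{W_0}+\sqrt{\beta/2}\,\bar w/(1-\chi)$ for all $k$. The claim follows from $\frac\mu2\|(U(k+1),\xi_k)\|^2\le W_k^+\le W_k$. ∎
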